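# On the Oracle Complexity of Nonconvex Quadratic Programs with a Fixed Number of Convex Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Pu and Luo proved that the smoothed proximal augmented Lagrangian method finds an $\epsilon$-stationary solution in $O(\epsilon^{-2})$ iterations under the Slater and constant rank conditions. We study how far this rate can be improved for a quadratic objective and a fixed number of convex quadratic constraints. The data are bounded, the Slater margin is fixed, the dimension is unrestricted, and only first-order queries to the objective are counted. Let $\sigma$ be the modulus of linear independence of the nearly active constraints at nearly stationary points, and let $T=\min\{\epsilon^{-2},\sigma^{-1/3}\epsilon^{-5/3}\}$. For every $\eta\in(0,1)$, with $O(\eta^{-2})$ constraints and data bounds depending on $\eta$, every randomized algorithm needs $\epsilon^{\eta}T$ queries once $\epsilon$ and $\sigma$ are below constants. For any fixed number of constraints, a deterministic algorithm with exact subproblem solutions uses $T$ queries up to logarithmic factors.

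## 1. Introduction

This paper concerns the problem

$$
\min f(x)\quad\text{subject to}\quad Ax=b,\quad x\in\mathcal X=\{x\in\mathbb R^n\mid h_i(x)\le0,\ i=1,\dots,\ell\},\tag{1}
$$

where $f$ is smooth and the $h_i$ are smooth and convex. Zhang, Pu and Luo [1] showed that a smoothed proximal augmented Lagrangian method (ALM) reaches an $\epsilon$-stationary solution in $O(\epsilon^{-2})$ iterations. They assume compactness, the Slater condition, and the constant rank constraint qualification (CRCQ) at stationary points. They call the rate order-optimal because of the unconstrained lower bound in [2].

The hard functions of [2] have third derivatives that blow up as $\epsilon\to0$. The test problems of [1], in contrast, have a quadratic objective and one convex quadratic constraint. We ask whether the exponent 2 can be lowered for quadratic data and fixed $\ell$, and how the answer depends on the constraint qualification.

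### 1.1. Existing Complexity Bounds

- **Upper bounds.** The rate of [1] is also known for polyhedral sets [3] and for dualized convex inequalities under a regularity condition [4]. Without constraints, Lipschitz first and third derivatives permit $\tilde O(\epsilon^{-5/3})$ queries [5]. With explicitly given matrices, quadratic programs with a fixed number of quadratic constraints, one of them ellipsoidal, can be approximately solved in polynomial time [6].

- **Lower bounds for general objectives.** Zhou [7] proved that $\epsilon^{-5/3}$ is optimal for deterministic methods on highly smooth functions. Randomized lower bounds under higher-order smoothness appear in [8, 9]. These results do not concern quadratic objectives.

- **Lower bounds for quadratic objectives.** Randomized lower bounds are known for eigenvectors and linear systems [10, 11]. The closest work is by Hamaguchi, Marumo and Takeda [12]. They show that deterministic methods need $\Omega(\epsilon^{-2})$ queries for a quadratic objective over a known polytope. The number of its facets grows with $1/\epsilon$.

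### 1.2. Hard Instance Constructions

Most lower bounds hide information in regions where the objective is flat. A quadratic objective has no such regions, so we combine several other ideas.

- We start from a hidden descent path in fixed dimension, in the tradition of [13, 14].
- We encode it by a path energy modeled on the Feynman–Kitaev Hamiltonian [15]. Paths also serve as delays in [7].
- We conceal it by random matrix products, in the spirit of Kilian's randomization [16] and of time-lock puzzles [17]. The step that composes two nearly uniform products is adapted from the analysis of block ciphers [18].

Our upper bound draws on the fourth-order argument of [5], subspace minimization [19], and recursive regularization [20].

### 1.3. Our Contribution

For the class defined in Section 2.4, we show that the query complexity is

$$T(\epsilon,\sigma)=\min\{\epsilon^{-2},\ \sigma^{-1/3}\epsilon^{-5/3}\},$$

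up to an error in the exponent that tends to zero as the constants $\ell$ and $\Gamma$ defining the class grow. This has two consequences.

First, no exponent below 2 holds uniformly for all fixed $\ell$, even with randomization, quadratic data, and linearly independent active gradients at all stationary points. Second, a uniform modulus of independence lowers the limiting exponent to $5/3$, and no further.

The lower bound needs a large constant $\ell$. It does not determine the complexity for a single ball.

## 2. Main Result

### 2.1. Notations

- $[m]=\{1,\dots,m\}$, and $\mathbb B(x,r)$ is a closed Euclidean ball.
- Matrix norms are operator norms unless marked $F$, and $\operatorname{tr}$ is the trace divided by the dimension.
- Complex spaces are treated as real spaces with inner product $\operatorname{Re}\langle u,v\rangle$, where $\langle u,v\rangle=u^*v$.

### 2.2. Stationary Solutions of Problem (1)

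Let $\mathcal F$ be the feasible set and $N_{\mathcal X}$ the normal cone. We use the notion of [1].

**Definition 1.** A point $x\in\mathcal X$ is *$\epsilon$-stationary* if $\|Ax-b\|\le\epsilon$ and $\operatorname{dist}(0,\nabla f(x)+\operatorname{Range}(A^T)+N_{\mathcal X}(x))\le\epsilon$.

### 2.3. The Oracle Model

An algorithm knows $A$, $b$ and all $h_i$. A query at any $x\in\mathbb R^n$ returns $f(x)$ and $\nabla f(x)$ exactly. All other computation is free, and the output need not be a query point. One iteration of smoothed proximal ALM makes one query.

### 2.4. Assumptions

**Assumption 1.** The function $f$ is quadratic, and there are at most $\ell$ functions $h_i$, each convex quadratic or affine. Their Hessians and their gradients at the origin have norm at most $\Gamma$. Moreover $\mathcal X\subseteq\mathbb B(0,\Gamma)$, and some $\bar x\in\mathcal F$ has $h_i(\bar x)\le-1/\Gamma$ for all $i$.

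**Assumption 2.** For every $\sigma$-stationary $x\in\mathcal F$, let $I$ index the $h_i$ that vanish somewhere on $\mathcal F\cap\mathbb B(x,\sigma)$. Then

$$\Big\|P_{\ker A}\sum_{i\in I}\lambda_i\nabla h_i(x)\Big\|\ge\sigma\|\lambda\|\qquad\text{for all }\lambda\in\mathbb R^I .$$

Let $\mathcal Q(\ell,\Gamma,\sigma)$ be the class of instances, in any dimension, satisfying both assumptions.

When $A$ has full row rank, Assumption 2 implies the linear independence constraint qualification (LICQ), and hence CRCQ, at all stationary points. Conversely, by compactness, LICQ at all stationary points implies Assumption 2 for some $\sigma>0$. The modulus $\sigma$ plays the role of the singular value bound $\eta_0$ in the appendix of [1].

### 2.5. Complexity Results

**Theorem 1.** For every $\eta\in(0,1)$ there are $\ell=O(\eta^{-2})$, $\Gamma\ge1$ and $\epsilon_0>0$ with the following property. For $0<\epsilon\le\epsilon_0$ and $0<\sigma\le1/\Gamma$, there is a distribution on $\mathcal Q(\ell,\Gamma,\sigma)$ such that:

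1. All its instances have the same constraints, no equality constraints, and dimension polynomial in $1/\epsilon$.
2. Every randomized algorithm making at most $\epsilon^\eta T(\epsilon,\sigma)$ queries outputs an $\epsilon$-stationary solution with probability at most $\epsilon$.

**Theorem 2.** Fix $\ell$ and $\Gamma$. For $0<\sigma\le1$ and sufficiently small $\epsilon$, a deterministic algorithm finds an $\epsilon$-stationary solution of every instance in $\mathcal Q(\ell,\Gamma,\sigma)$ with $O\big(T(\epsilon,\sigma)\log^{\ell+6}(1/\epsilon)\big)$ queries.

The hard instances have no equalities, so the dual error in [1] is identically zero on them. A better dual error bound therefore cannot avoid Theorem 1. Theorem 2 makes no claim about arithmetic cost.

## 3. Lower Bound Analysis

In Sections 3–5 and the appendices, $C$, $c$ and the constants in $O(\cdot)$ depend only on $\eta$. We choose $\Gamma$ large relative to them, and then $\epsilon_0$ small.

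### 3.1. Parameters

Set

$$B=\lceil\epsilon^{-\eta/100}\rceil,\qquad \rho=\max\{\Gamma\sigma,B^{24}\epsilon\}\le1,\qquad k=\big\lfloor(\rho B^{-24}/\epsilon)^{1/3}\big\rfloor .$$

Then $\epsilon^{-1}\le k^4/\rho^2\le\epsilon^{-2}$. Let $H$ be the largest integer with $(B\log B)^{H-1}\le k^4/\rho^2$. Thus $2\le H\le1+200/\eta$ and $B^H\le B\epsilon^{-2}$. For each *level* $j\in[H]$, put

$$\bar a_j=(B\log B)^{H-j}\frac{\rho^2}{k^4},\qquad \rho_j=\max\{\rho,\sqrt{\bar a_j}\},\qquad k_j=(\rho_j^2/\bar a_j)^{1/4},\qquad a_j=B^{-16}\bar a_j .$$

We have $1\ge\rho_1\ge\dots\ge\rho_H=\rho$ and $1\le k_1\le\dots\le k_H=k$, and

$$a_j=B^{-16}\rho_j^2k_j^{-4},\qquad \epsilon k_j^3\le B^{-24}\rho_j.\tag{2}$$

Finally, let $d_0=\lceil10^4/\eta\rceil$, $d=24d_0$, and $N=B^{4d_0}\ge\epsilon^{-400}$.

### 3.2. The Potential Function

Level $j$ has a *clock* $t_j\in\mathbb R$ and two *registers* $\nu_{j,0},\nu_{j,1}\in\mathbb R^d$. Collect them in a vector $z$. Write a coordinate of level $j$ as

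$$z_\alpha=k_jB^2\theta_\alpha,\qquad\theta_\alpha\in[0,\pi/3].$$

Each word $w\in[B]^j$, $1\le j\le H$, has an independent uniform *key* $p_w\in[B]^d$. Words of length $H$ are *leaves*. If $w$ has length $j$ and last letter $s$, set

$$\nu_w=\nu_{j,\,s\bmod2},\qquad\beta_w=e^{-\|\nu_w-p_w\|^2},\qquad\gamma_w=e^{-\|\nu_w-p_w\|^2/B^2}.$$

List the words in post-order: subtrees from left to right, and each word after its descendants. Let $w^-$ be the predecessor of $w$, and number the keys $p_1,\dots,p_K$ in this order. Then $K\le\epsilon^{-3}$, and $p_K$ belongs to the one-letter word $B$. By convention $\beta_{v0}=\gamma_{v0}=1$, and $\beta_{w^-}=1$ for the first word.

Fix two smooth functions with values in $[0,1]$:

- $\omega$ equals 1 on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$.
- $\chi$ is nondecreasing, with $\chi(-\frac14)=0$ and $\chi(\frac14)=1$.

Put $\Omega_w=\prod_i\omega(t_i-w_i)$. Let $\chi_0(t)=\chi(t+1)-\chi(t-1)$, and $\chi_s(t)=\chi(t-s)-\chi(t-s-1)$ for $s\in[B]$.

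The *terms* of level $j$, for $v\in[B]^{j-1}$, are

$$
\begin{array}{lll}
\text{(W)}&2t_j\,\Omega_v\,\chi_s(t_j)\,\beta_{vs},&0\le s\le B,\\
\text{(G1)}&B^{-1}\Omega_{vs}\,\beta_{vs}\,\gamma_{v(s-1)},&s\in[B],\\
\text{(G2)}&B^{-1}\Omega_{v(B+1)}\,\beta_{vB}\,\gamma_v,&\text{if }j\ge2,\\
\text{(G3)}&B^{-1}\Omega_w\,\beta_{w^-}\,\gamma_w,&w=vs,\ s\in[B],\text{ if }j=H.
\end{array}
$$

Define

$$\Phi=-\sum_{j=1}^Ha_j\cdot(\text{sum of the terms of level }j).$$

Terms (W) let a clock advance when the correct keys are in place. Terms (G2) and (G3) pull a register toward the next key.

The key in the $\beta$-factor of a term is its *lock*. Three properties follow from the list.

- **(P1)** Each key locks at most three terms. A term locked by $p_i$ involves only $p_1,\dots,p_{i+1}$. A term without a lock involves at most $p_1$.
- **(P2)** A term of level $j$ involves only variables of levels at most $j$. Terms locked by a leaf have level $H$.
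- **(P3)** Each level splits into four *families*: (W) with even $s$, (W) with odd $s$, (G1), and the rest. Within a family, the clock factors are nonzero on disjoint sets.

Let $\varsigma_\alpha=1$ for clocks and $\varsigma_\alpha=B^{-7}$ for register coordinates. For $\alpha$ of level $j$, put

$$G_\alpha=a_j^{-1}\,\partial\Phi/\partial z_\alpha+\varsigma_\alpha\cos\theta_\alpha .$$

Call $z$ *critical* if $G_\alpha\le B^{-8}$ whenever $\theta_\alpha>0$, and $G_\alpha\ge-B^{-8}$ whenever $\theta_\alpha<\pi/3$.

**Lemma 1 (Critical Points).** Every critical $z$ satisfies $\|\nu_{1,B\bmod2}-p_K\|\le2$.

The proof is in Appendix A.

### 3.3. Random Unitary Programs

A *program* of length $L$ is a product $U(\theta)=U_L\cdots U_1$ of unitary matrices. Each factor is either independent of $\theta$ or a *gate* $I-P+e^{\pm\mathrm i\theta_\alpha}P$, where $P$ is an orthogonal projection.

For each level $j$, Appendix B supplies $N\times N$ diagonal matrices $D_j(\nu)$ and $\bar D_j(\nu)$, for $\nu\in\mathbb R^{d_0}$. Their entries have the form $\exp(\mathrm i\,m\cdot\nu/(k_jB^2))$, with integer vectors $\|m\|_\infty\le k_jB^3$. For $\|\nu\|_\infty\le\pi k_jB^2$ they satisfy

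$$\operatorname{tr}D_j(\nu)=e^{-\|\nu\|^2}+O(N^{-1/3}),\qquad\operatorname{tr}\bar D_j(\nu)=e^{-\|\nu\|^2/B^2}+O(N^{-1/3}).\tag{3}$$

Split every register into 24 pieces of length $d_0$. For each term $\kappa$ we form a product $\mathcal U_\kappa(z)$ from these diagonal matrices and from independent Haar unitary $N\times N$ matrices, called *layers*. It starts with twelve *segments* of the form

$$U_{k'+1}\cdots U_1\,D''\,U_0\,D'\,U_{-1}\cdots U_{-k'-1}.\tag{4}$$

Here $k'=k$ if $\kappa$ has level $H$, and $k'=0$ otherwise. The 24 matrices $D',D''$ are $D_j$ evaluated at the 24 pieces of the register in the $\beta$-factor, where $j$ is that register's level.

The segments are followed by 24 products $\bar D_jU$, one for each piece of the register in the $\gamma$-factor. If a $\beta$- or $\gamma$-factor is absent, its diagonal matrices are identities. No layer is used twice.

Let $\mathcal U_\kappa(p)$ be the value of this product when the registers equal the keys appearing in $\kappa$. Define the *closing matrix*

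$$Y_\kappa=R_\kappa\,\mathcal U_\kappa(p)^*,$$

where $R_\kappa$ is an independent Haar unitary conditioned on $\|R_\kappa-I\|\le1/N$. The keys enter the instance only through the closing matrices.

**Lemma 2 (Realization).** For each family $\mathcal C$ of level $j$ there are a program $U(\theta)$ of length $L\le Ck_jB^3$, unit vectors $e,e'$, and a number $c_{\mathcal C}\in[2^{-H},1]$ such that:

1. The first and last factors are identities. The gates involve only angles of levels at most $j$. The gates, $e$, $e'$ and $c_{\mathcal C}$ are nonrandom, and the matrices have size polynomial in $1/\epsilon$.
2. Each random factor is a direct sum of an identity and, for each $\kappa\in\mathcal C$, at most $CB\epsilon^{-2}$ copies of one layer of $\mathcal U_\kappa$ or of $Y_\kappa$. Each layer occurs in one factor.
3. With probability at least $1-\epsilon^3$, all partial derivatives in $\theta$ of
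$$B^2c_{\mathcal C}^{-1}\operatorname{Re}\langle e',U(\theta)e\rangle-(\text{sum of the terms in }\mathcal C)$$
are bounded by $\epsilon^2$ on the box of angles.

The proof is in Appendix B.

### 3.4. The Quadratic Program

For a family $\mathcal C$ of level $j$, put $a_{\mathcal C}=B^2a_j/c_{\mathcal C}$. Introduce variables $u^{\mathcal C}=(u_1,\dots,u_{L-1})$, with fixed ends $u_0=\sqrt{a_{\mathcal C}L}\,e$ and $u_L=\sqrt{a_{\mathcal C}L}\,e'$. Define

$$E^{\mathcal C}=\sum_{l=1}^L\Big(\tfrac12\|u_l\|^2+\tfrac12\|u_{l-1}\|^2-\operatorname{Re}\langle u_l,U_lu_{l-1}\rangle\Big).$$

Replace $e^{\pm\mathrm i\theta_\alpha}$ in the gates by $\mu_{\alpha1}\pm\mathrm i\mu_{\alpha2}$. The total energy becomes

$$E(\mu,u)=\sum_{\mathcal C}E^{\mathcal C}=E_0(u)-\sum_\alpha\mu_\alpha\cdot\zeta_\alpha(u).$$

Each $\zeta_\alpha$ is a nonrandom homogeneous quadratic map into $\mathbb R^2$. Its norm is at most $\sum\|u^{\mathcal C}\|^2$, summed over the families whose level is at least that of $\alpha$. All randomness lies in $E_0$.

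For $\alpha$ of level $j$, introduce $q_\alpha,y_\alpha\in\mathbb R^2$. Put $\rho_\alpha=\rho_j$ and $c_\alpha=\varsigma_\alpha k_jB^2a_j/\rho_j\le B^{-14}\rho_j$. With $x=(u,q,y)$, let

$$\Psi(x)=E_0(u)+\sum_\alpha\Big(c_\alpha q_{\alpha2}-\|q_\alpha\|^2-q_\alpha\cdot y_\alpha+2\|\rho_\alpha y_\alpha-\zeta_\alpha(u)\|_1\Big)+\Lambda\sum_v\big(\|v\|^2-r_v^2\big)_+ .$$

In the last sum, $v$ runs over the blocks $q_\alpha$ and $y_\alpha$, with $r_v=\rho_\alpha$, and over the blocks $u^{\mathcal C}$ of level $j$, with $r_v=\rho_j/(10H)$. The constant $\Lambda$ is large.

Each absolute value and each positive part is a maximum of two quadratics. Thus $\Psi=f_0+\sum_i\max\{g_i^+,g_i^-\}$, where $g_i^-=0$ for the positive parts. For a large constant $\bar C$, the hard instance is

$$
\begin{aligned}
\min_{x,\tau}\quad&f_0(x)+\sum_i(\tau_i-3\|x\|^2)\\
\text{subject to}\quad&g_i^\pm(x)+3\|x\|^2\le\tau_i,\qquad q_{\alpha1}\ge\rho_\alpha/2,\qquad q_{\alpha2}\ge0,\qquad\sum_i\tau_i\le\bar C .
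\end{aligned}\tag{5}
$$

Its constraints are convex and nonrandom. There are $O(Hd)=O(\eta^{-2})$ of them.

**Lemma 3 (Hiding).** An algorithm making at most $kB^H$ queries to the objective of (5) outputs a vector within distance 2 of $p_K$ with probability at most $C\epsilon^2$.

**Lemma 4 (Reduction).** Every realization of (5) belongs to $\mathcal Q(\ell,\Gamma,\sigma)$. If Lemma 2(3) holds for all families, then every $\epsilon$-stationary solution has $q_\alpha=\rho_\alpha(\cos\theta_\alpha,\sin\theta_\alpha)$, and the corresponding $z$ is critical.

These lemmas are proved in Sections 4 and 5.

**Proof of Theorem 1.** By Lemmas 1, 2 and 4, outside an event of probability $C\epsilon^3$, an $\epsilon$-stationary solution determines $p_K$ to within distance 2. By Lemma 3, an algorithm with $kB^H$ queries therefore succeeds with probability at most $C\epsilon^2\le\epsilon$. The maximality of $H$ and the bound $\rho\le B^{24}\max\{\sigma,\epsilon\}$ give

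$$kB^H\ge\frac{k^5}{\rho^2(\log B)^H}\ge\frac{c\,T(\epsilon,\sigma)}{B^{48}(\log B)^H}\ge\epsilon^\eta T(\epsilon,\sigma).\qquad\blacksquare$$

## 4. Proof of the Hiding Lemma (Lemma 3)

We first show that a partly known product of random unitaries is nearly Haar distributed if the product of its known parts is small. We then show that this condition holds for the next lock until the algorithm has spent its allotted queries.

### 4.1. Technical Lemmas

We use two standard facts.

- **(F1)** An $O(1)$-Lipschitz function of a Haar unitary matrix (in Frobenius norm), or of a uniform unit vector, in dimension at least $N/2$ deviates from its mean by more than $N^{-1/3}$ with probability at most $Ce^{-cN^{1/3}}$ [21].
- **(F2)** For $N'\ge2r$, the $r\times r$ corner of a Haar unitary of size $N'$ has density proportional to $\det(I-Z^*Z)^{N'-2r}$ on $\|Z\|\le1$ [22].

Put $\xi=N^{-1/10}$, and let TV denote total variation distance.

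**Lemma 5.** Let $\tilde V_1,\dots,\tilde V_L$ be partial isometries of $\mathbb C^N$ of rank $r\le N^{1/3}$. Let $V_l$ be independent uniform unitary extensions of them. Suppose $[L]$ splits into six consecutive intervals, on each of which the ordered product of the $\tilde V_l$ has norm at most $\xi$. Then

$$\operatorname{TV}(V_L\cdots V_1,\text{Haar})\le CL^3r^2N^{-1/20}.$$

*Proof.* Let $\iota_l$ be an isometry from $\mathbb C^r$ onto the initial space of $\tilde V_l$. Put

$$\jmath_l=\tilde V_l\iota_l,\qquad\Xi_l=\iota_{l+1}^*\jmath_l,\qquad X_l=\jmath_l^*V_l\cdots V_1\iota_1 .$$

The law of $V_L\cdots V_1$ is invariant on the left under unitaries fixing the columns of $\jmath_L$. It is invariant on the right under unitaries fixing the columns of $\iota_1$. The orbits of these two actions are determined by the corner $X_L$. So it suffices to compare $X_L$ with the corner of a Haar unitary.

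Splitting $V_l$ into its known and unknown parts gives, in law,

$$X_{l+1}=\Xi_lX_l+(I-\Xi_l\Xi_l^*)^{1/2}Z_l(I-X_l^*X_l)^{1/2},\qquad X_1=I.\tag{6}$$

The $Z_l$ are independent $r\times r$ corners of Haar unitaries of size $N-r$. Also $\|\Xi_{l'-1}\cdots\Xi_l\|=\|\tilde V_{l'}\cdots\tilde V_l\|$.

Let $W$ be an $r\times r$ matrix with independent centered complex Gaussian entries of variance $1/N$. On the set $N\|Z\|_F^2\le N^{1/3}$, (F2) shows that the densities of $Z_l$ and $W$ are proportional up to a factor $1+O(N^{-1/3})$. By Markov's inequality, both laws give this set probability $1-O(r^2N^{-1/3})$. Hence $\operatorname{TV}(Z_l,W)\le Cr^2N^{-1/3}$. The same holds for the corner of a Haar unitary of size $N$.

Pinsker's inequality gives, for fixed matrices $M,M_1,M_2$,

$$\operatorname{TV}(M+M_1WM_2,W)\le C\big(\sqrt N\|M\|_F+r\|M_1-I\|+r\|M_2-I\|\big).\tag{7}$$

Let $l_0$ be the first index of the sixth interval. Outside an event of probability $2Lr^2N^{-1/20}$, all $\|Z_l\|_F\le N^{-19/40}$. Since $\xi^5=N^{-1/2}$, (6) then gives $\|X_l\|\le2LN^{-19/40}$ for $l\ge l_0$.

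By (7), for $l\ge l_0$ we can successively couple $Z_l(I-X_l^*X_l)^{1/2}$ with independent copies of $W$, within the claimed total error. The recursion becomes linear, and its covariances telescope. Its final value has the law of

$$\Pi X_{l_0}+(I-\Pi\Pi^*)^{1/2}W,\qquad\Pi=\Xi_{L-1}\cdots\Xi_{l_0},\qquad\|\Pi\|\le\xi .$$

By (7), this is within $C(\sqrt r\,LN^{-3/40}+r\xi^2)$ of $W$. $\blacksquare$

**Corollary 1.** With twelve such intervals, the law of $V_L\cdots V_1$ is at least $1-CL^3r^2N^{-1/20}$ times Haar measure.

*Proof.* Let $\delta'$ be the bound in Lemma 5. The laws of the two halves dominate densities $\phi_1,\phi_2$ with $0\le\phi_i\le1$ and $\int\phi_i\ge1-\delta'$. Since $st\ge s+t-1$ on $[0,1]^2$, their convolution is at least $1-2\delta'$ everywhere. $\blacksquare$

### 4.2. A Hybrid Argument

Fix the algorithm's random bits. A query can be answered by applying each random factor, and its adjoint, to one vector determined by the query. By Lemma 2(2), this is one *round* in which every layer and its adjoint are applied to at most $CB\epsilon^{-2}$ vectors.

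Process forward applications first. Orthonormalize the inputs against directions already known, and add dummy inputs so that all layers have equal known rank. The known part of a layer $U$ is then a partial isometry $\tilde U$ of rank $r\le\epsilon^{-6}$. It is a sum of matrices $yx^*$. The *response* is $y$ in a forward summand and $x$ in a backward summand.

Suppose the layers of a term are independent of the rest of the instance. By invariance of Haar measure, each response is then uniform on the unit sphere orthogonal to the directions already known on its side. Given the history, the layers are independent uniform extensions of their known parts.

For $0\le i\le K$, let $\mathbb P_i$ be the distribution in which $Y_\kappa$ is replaced by an independent Haar unitary for all terms locked by $p_{i+1},\dots,p_K$. The true distribution is $\mathbb P_K$. By (P1), the instance under $\mathbb P_i$ is independent of $p_{i+2},\dots,p_K$.

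Set $n_0=0$. Let $n_i=n_{i-1}+k$ if $p_i$ belongs to a leaf, and $n_i=n_{i-1}$ otherwise. Then $n_{K-1}=n_K=kB^H$.

Let $\mathcal B_i$ be the event that, after round $n_{i-1}$, some segment of a term locked by $p_i$ satisfies

$$\|\tilde U_1D''\tilde U_0D'\tilde U_{-1}\|>\xi/2,$$

with $D',D''$ evaluated at $p_i$. Let $\Delta_i$ be the TV distance between $\mathbb P_i$ and $\mathbb P_{i-1}$, restricted to the keys and the history through round $n_i$. Put $\delta=C\epsilon^5$. This bounds the error in Corollary 1, because $L\le\epsilon^{-1}$.

**Step 1: $\mathbb P_{i-1}(\mathcal B_{i+1})\le\delta$.** Consider a segment of a term locked by $p_{i+1}$, and a forward response $y$ of its layer $U_0$. By (3) and (F1), except with exponentially small probability,

$$\langle D''(p)y,D''(p')y\rangle=e^{-\|p-p'\|^2}+O(N^{-1/3})\qquad\text{for all }p,p'\in[B]^{d_0}.$$

This Gram matrix has $N^{1/4}$ rows, so its absolute row sums are bounded by $C$. For every unit vector $x$, the average of $|\langle x,D''(p)y\rangle|^2$ over $p$ is therefore at most $CN^{-1/4}$. Backward responses satisfy the same bound with $D'(p)^*$.

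Write $\tilde U_0=\tilde U_0^{\rm f}+\tilde U_0^{\rm b}$ for the forward and backward parts. Under $\mathbb P_{i-1}$, the key $p_{i+1}$ is independent of the history. Hence

$$\mathbb E\big(\|\tilde U_1D''\tilde U_0^{\rm f}\|_F^2+\|\tilde U_0^{\rm b}D'\tilde U_{-1}\|_F^2\big)\le Cr^2N^{-1/4}.$$

Markov's inequality gives $\mathbb P_{i-1}(\mathcal B_{i+1})\le Cr^2N^{-1/20}\le\delta$.

**Step 2: the delay.** Work under $\mathbb P_{i-1}$ and condition on the keys. In a segment locked by $p_i$, absorb each diagonal matrix, evaluated at $p_i$, into the layer applied just before it. Write $\tilde V_l^t$ for the known parts after round $t$.

By (F1), except with exponentially small probability, each response has inner product at most $N^{-1/3}$ with every previously determined basis vector on the facing side of the neighboring layer. Forward inputs are determined before a round begins, and backward inputs before any backward response of that round.

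Thus the forward part added to $\tilde V_l$ in round $t+1$ has norm at most $rN^{-1/3}$ after left multiplication by $\tilde V_{l+1}^{t}$ or $\tilde V_{l+1}^{t+1}$. The same holds for the backward part and right multiplication by $\tilde V_{l-1}^{t}$ or $\tilde V_{l-1}^{t+1}$. Replacing the interior factors one at a time gives

$$\|\tilde V_{m+1}^{t+1}\cdots\tilde V_{-m-1}^{t+1}\|\le\|\tilde V_m^t\cdots\tilde V_{-m}^t\|+2rLN^{-1/3}.$$

By (P2), $n_i-n_{i-1}\le k'$. Also $2rLkN^{-1/3}\le\xi/2$. So, outside $\mathcal B_i$ and an event of probability $\delta$, the product of the known parts of every such segment has norm at most $\xi$ after round $n_i$.

**Step 3: the likelihood ratio.** Let $\psi$ be the density of $R_\kappa$ with respect to Haar measure. Then

$$\frac{d\mathbb P_i}{d\mathbb P_{i-1}}=\prod_{\kappa\text{ locked by }p_i}\psi\big(Y_\kappa\,\mathcal U_\kappa(p)\big).$$

Under $\mathbb P_{i-1}$, condition on the keys, all closing matrices, the layers of the other terms, and the history through round $n_i$. The at most three products $\mathcal U_\kappa(p)$ are conditionally independent. On the event of Step 2, Corollary 1 applies to each. Since $\int\psi=1$, the conditional expectation of the likelihood ratio is at least $1-3\delta$ there. Therefore

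$$\Delta_i\le\mathbb P_{i-1}(\mathcal B_i)+4\delta .$$

**Proof of Lemma 3.** The event $\mathcal B_1$ is empty, and Step 1 gives $\mathbb P_i(\mathcal B_{i+1})\le\Delta_i+\delta$. By induction, $\Delta_i\le5i\delta$.

Under $\mathbb P_{K-2}$ the output is independent of $p_K$, so it is within distance 2 of $p_K$ with probability at most $CB^{-d}$. Under $\mathbb P_K$ this probability is at most $CB^{-d}+\Delta_{K-1}+\Delta_K\le C\epsilon^2$. $\blacksquare$

## 5. Proof of the Reduction Lemma (Lemma 4)

### 5.1. Structure of Approximate Stationary Points

**Lemma 6.** Let $(x,\tau)$ be $\epsilon'$-stationary for (5), with $\epsilon'\le\rho/\Gamma$. Then $\sum_i\tau_i\le\bar C/2$, every block satisfies $\|v\|\le r_v$, and

$$\|q_\alpha\|=\rho_\alpha,\qquad\rho_\alpha y_\alpha=\zeta_\alpha(u),\qquad\|y_\alpha\|\le\rho_\alpha/10 .$$

*Proof.* Put $s=\sum_i\tau_i\ge3\|x\|^2$. For large $\Lambda$ we have $\Psi(x)\ge\|x\|^2-C$. The objective $f$ of (5) exceeds $\Psi(x)$ by $s-s_{\min}(x)$, where $s_{\min}(x)\le C(1+\|x\|^2)$ is the least admissible value of $s$. Hence $f\ge cs-C$.

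Let $x^\circ$ have $q_\alpha=(\rho_\alpha/2,0)$ and all other entries zero. Any quadratic $g$ with bounded coefficients satisfies $\nabla g(x)\cdot(x^\circ-x)=-2g(x)+O(1+\|x\|)$. Consider the direction

$$\dot x=x^\circ-x,\qquad\dot\tau_i=-2\tau_i+C(1+\|x\|).$$

For large $s$, it has norm $O(s)$, all active constraints have nonpositive derivative along it, and $f$ has derivative at most $-cs$. The stationarity residual is then at least a constant. Choosing $\bar C$, and then $\Gamma$, large gives $s\le\bar C/2$.

The last constraint of (5) is thus inactive, so the two multipliers of each pair sum to $1+O(\epsilon')$. Normalizing them and dropping the subscript $\alpha$ from $q$, $y$ and $\mu$ gives

$$
\begin{aligned}
\nabla_{u^{\mathcal C}}E(\mu,u)+2\lambda_{\mathcal C}u^{\mathcal C}&=O(\epsilon'),&&\text{(8a)}\\
-q+\rho_\alpha\mu+2\lambda_yy&=O(\epsilon'),&&\text{(8b)}\\
(2\lambda_q-2)q-y+(0,c_\alpha)-(\lambda_1,\lambda_2)&=O(\epsilon').&&\text{(8c)}
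\end{aligned}
$$

The multipliers have the following properties.

- $\mu\in[-2,2]^2$ is a subgradient of $2\|\cdot\|_1$ at $\rho_\alpha y-\zeta_\alpha$.
- A block multiplier lies in $[0,\Lambda]$. It is 0 if $\|v\|<r_v$ and $\Lambda$ if $\|v\|>r_v$.
- $\lambda_1,\lambda_2\ge0$ belong to the two linear constraints on $q$.

If $\|q\|>\rho_\alpha$, multiplying (8c) by $q-(\rho_\alpha/2,0)$ gives $(\Lambda-1)\|q\|\le\|y\|+\rho_\alpha$. If $\|y\|>\rho_\alpha$, (8b) gives $2\Lambda\|y\|\le\|q\|+3\rho_\alpha$. Applied to the larger of the two norms, these inequalities show that both norms are at most $\rho_\alpha$.

By (2), for a family of level $j$,

$$\sqrt{a_{\mathcal C}}\,L^2\le C\rho_j/B,\qquad\epsilon L^3\le\rho_j/B.\tag{9}$$

Since $\|\nabla_{u^{\mathcal C}}E\|\le C\|u^{\mathcal C}\|+2\sqrt{a_{\mathcal C}L}$, (8a) gives $\|u^{\mathcal C}\|\le\rho_j/(10H)$ for large $\Lambda$. Consequently $\|\zeta_\alpha\|\le\rho_\alpha^2/10$.

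If a coordinate of $y$ exceeded $\rho_\alpha/10$ in absolute value, the same coordinate of $\mu$ would be $\pm2$ with the same sign. This contradicts (8b). So $\lambda_y=0$, and

$$\mu=q/\rho_\alpha+O(\epsilon'/\rho_\alpha).\tag{10}$$

Thus $\mu$ is interior to $[-2,2]^2$, which forces $\rho_\alpha y=\zeta_\alpha$. Finally, if $\|q\|<\rho_\alpha$, then $\lambda_q=0$ and the first coordinate on the left of (8c) is at most $-0.9\rho_\alpha$. This is impossible. $\blacksquare$

### 5.2. Verification of the Assumptions

The feasible set of (5) and all coefficients are bounded by constants. A Slater point with margin $1/2$ has $q_\alpha=(1,1)$, $u=y=0$, and each $\tau_i$ one above its least admissible value. So Assumption 1 holds.

For Assumption 2, apply Lemma 6 with $\epsilon'=\sigma$. Among feasible points within distance $\sigma$:

- The bound on $\sum_i\tau_i$ is never active.
- The $g_i^+$-constraint of a $y$-block is never active.
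- At most one linear constraint on each $q_\alpha$ is ever active, and its normal line makes an angle of at least $\pi/4$ with $q_\alpha$.
- The $g_i^+$-constraint of a block $v=u^{\mathcal C}$ is active somewhere only if $\|v\|\ge r_v/2$.

Suppose a combination of the gradients in question, with coefficients $\lambda$, has norm $\vartheta$. Its $\tau$-components give $|\lambda_i^++\lambda_i^-|\le\vartheta$. Up to $O(\vartheta)$, its $x$-component is therefore $\sum_i\lambda_i^+\nabla(g_i^+-g_i^-)$ plus the contribution of the linear constraints.

The $y_\alpha$-components bound the coefficients of the absolute values by $C\vartheta/\rho$. The $q_\alpha$-components give the same bound for the constraints on $q_\alpha$. The $u^{\mathcal C}$-component then gives $|\lambda_i^+|\,\|u^{\mathcal C}\|\le C\vartheta+C\|u^{\mathcal C}\|\vartheta/\rho$ for the remaining coefficient. Hence $\vartheta\ge c\rho\|\lambda\|\ge\sigma\|\lambda\|$.

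### 5.3. Recovering the Potential Function

Now take $\epsilon'=\epsilon$, and write $q_\alpha=\rho_\alpha(\cos\theta_\alpha,\sin\theta_\alpha)$ with $\theta_\alpha\in[0,\pi/3]$. A family of level $j$ uses only angles with $\rho_\alpha\ge\rho_j\ge\|u^{\mathcal C}\|$. By (10), equation (8a) thus remains valid with $\mu_\alpha=(\cos\theta_\alpha,\sin\theta_\alpha)$.

For these values, $E^{\mathcal C}=\frac12\|\mathsf Du\|^2$, where $(\mathsf Du)_l=u_l-U_lu_{l-1}$. A unitary change of coordinates at each node turns this into the energy of a path with fixed ends. Its Hessian $M$ satisfies $M\succeq L^{-2}I$, and its minimizer $u^\star$ interpolates linearly. Thus

$$\min E^{\mathcal C}=a_{\mathcal C}\big(1-\operatorname{Re}\langle e',U(\theta)e\rangle\big),\qquad\|u^\star\|\le\sqrt{a_{\mathcal C}}\,L,\qquad\|\mathsf Du^\star\|\le2\sqrt{a_{\mathcal C}} .$$

Equation (8a) reads $(M+2\lambda_{\mathcal C})u^{\mathcal C}=Mu^\star+O(\epsilon)$. By (9), $\|u^{\mathcal C}\|\le\|u^\star\|+C\epsilon L^2<\rho_j/(10H)$. So $\lambda_{\mathcal C}=0$, and

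$$\|u^{\mathcal C}-u^\star\|\le C\epsilon L^2,\qquad\|\mathsf Du^{\mathcal C}-\mathsf Du^\star\|\le C\epsilon L .$$

A gate has derivative $\pm\mathrm iPU_l$, and $\operatorname{Re}\langle u_l,\mathrm iPu_l\rangle=0$. Therefore

$$\partial_{\theta_\alpha}E^{\mathcal C}=\sum_{\text{gates of }\alpha}\pm\operatorname{Re}\langle u_l,\mathrm iP(\mathsf Du)_l\rangle .$$

This expression is bilinear in $(u,\mathsf Du)$. By (9), its values at $u^{\mathcal C}$ and $u^\star$ differ by at most $C(\epsilon L^2\sqrt{a_{\mathcal C}}+\epsilon^2L^3)\le C\epsilon\rho_\alpha$. Its value at $u^\star$ is the derivative of $\min E^{\mathcal C}$. Lemma 2(3) now gives

$$\partial_{\theta_\alpha}E=\partial_{\theta_\alpha}\Phi+O(\epsilon\rho_\alpha).$$

Multiply (8c) by $\rho_\alpha(-\sin\theta_\alpha,\cos\theta_\alpha)$ and use $\rho_\alpha y_\alpha=\zeta_\alpha$. For $\alpha$ of level $j$, this yields

$$k_jB^2a_j\,G_\alpha=\rho_j(\lambda_2\cos\theta_\alpha-\lambda_1\sin\theta_\alpha)+O(\epsilon\rho_j).$$

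We have $\lambda_2=0$ if $\theta_\alpha>0$, and $\lambda_1=0$ if $\theta_\alpha<\pi/3$. By (2), $\epsilon\rho_j/(k_jB^2a_j)\le B^{-10}$. Hence $z$ is critical, and Lemma 4 is proved. $\blacksquare$

## 6. The Matching Upper Bound

This section proves Theorem 2. Constants now depend on $\ell$ and $\Gamma$, and we work inside the affine space $Ax=b$.

Projected gradient descent on $\mathcal F$ uses $O(\epsilon^{-2})$ queries, so assume $\sigma>\epsilon$. Put

$$\varepsilon=\frac{\epsilon}{\sigma\log^2(1/\epsilon)},\qquad r_0=c\,\varepsilon^{1/3},$$

with $c$ small. A projected gradient step either decreases $f$ by a constant multiple of $\sigma^2$ or produces a $\sigma$-stationary point $x_0$. We describe what to do in the second case.

### 6.1. A Local Chart

Let $I$ be as in Assumption 2 at $x_0$. Let $J$ be the Jacobian of $h_I$ there, and $S_0=\operatorname{Range}(J^T)$. Define

$$\Theta(v)=v+\tfrac\sigma2J^+\big(v^T\nabla^2h_i\,v\big)_{i\in I}.$$

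Since $\|\sigma J^+\|\le1$, this map has a local inverse $\varphi$ on a ball $\mathbb B$ of constant radius about 0. We may take $\|\varphi\|\le1$, with derivatives up to order four bounded by constants. Moreover $\varphi(w)-w\in S_0$, and

$$s(w):=-h_I(x_0+\sigma\varphi(w))=-h_I(x_0)-\sigma Jw .$$

No other constraint is active on $\mathcal F\cap\mathbb B(x_0,\sigma)$. By convexity, feasibility in this chart is exactly membership in the polyhedron $P=\{w\mid s(w)\ge0\}$.

Let $F(w)=\sigma^{-2}\big(f(x_0+\sigma\varphi(w))-f(x_0)\big)$. By the Slater margin, there is a bounded multiplier $\mu$ for which $f+\mu^Th_I$ has gradient of norm at most $\sigma$ at $x_0$. Since $\mu^Th_I$ is affine in $w$,

$$\|\nabla F\|\le C/\sigma,\qquad\|\nabla^2F\|\le C,\qquad\|\nabla^4F\|\le C .$$

For a subspace $S\supseteq S_0$, one query at $x_0$ and one per basis vector determine $F$ and $\nabla F$ on $S\cap\mathbb B$.

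**Lemma 7.** With $O(\varepsilon^{-1/3}\log^{\ell+2}(1/\epsilon))$ queries, one can find $w\in P\cap\mathbb B$ such that

$$F(w)<-\varepsilon r_0\qquad\text{or}\qquad\operatorname{dist}(-\nabla F(w),N_P(w))\le C\varepsilon\log(1/\epsilon).$$

*Proof.* Cover $P\cap\mathbb B$ by $O(\log^\ell(1/\epsilon))$ polyhedral *cells*. In a cell, each slack $s_i$ is either zero or confined to one interval $\epsilon^8[(3/2)^m,(3/2)^{m+1}]$, $m\ge0$, or to $[0,\epsilon^8]$. We use only the cells with no slack of the last kind.

*The procedure.* Start with $S=S_0$, $z_0=0$ and $F_{-1}=F$. Let $r_j=2^{-j}r_0$, and stop after the first stage $j^*$ with $r_{j^*}\le\varepsilon$. In stage $j$, put

$$F_j=F_{j-1}+\frac{\varepsilon}{r_j}\|\cdot-z_j\|^2,\qquad\hat F_j=F_j+\operatorname{dist}^2(\cdot,\mathbb B(z_j,2r_j)).$$

These functions have $C$-Lipschitz gradients. For each cell $Z$ meeting $\mathbb B$, repeat the following $C\varepsilon^{-1/3}\log(1/\epsilon)$ times: minimize $\hat F_j$ on $Z\cap\mathbb B\cap S$, and add the gradient at the minimizer to $S$. Then let $z_{j+1}$ minimize $F_j$ on $P\cap\mathbb B\cap S$.

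After the last stage, add $\nabla F(z_{j^*+1})$ to $S$. Call the final subspace $\bar S$, and put $\bar P=P\cap\mathbb B\cap\bar S$. If $\min_{\bar P}F<-\varepsilon r_0$, we are done. Otherwise we prove by induction that

$$F_{j-1}(z_j)\le\min_{\bar P}F_{j-1}+\varepsilon r_j.\tag{11}$$

*Localization.* Assume (11). Then $z_{j+1}$ and a minimizer $w^\star$ of $F_j$ on $\bar P$ both lie within $r_j$ of $z_j$. In particular, $w^\star$ is interior to $\mathbb B$, so $\nabla F_j(w^\star)$ is orthogonal to $\bar S\cap S_0^\perp$.

Set the slacks of $w^\star$ below $\epsilon^8$ to zero, keeping the others, by a move in $S_0$ of length at most $C\epsilon^8/\sigma^2$. The resulting point $\tilde w$ lies in a cell $Z$ that we use, and $\hat F_j(\tilde w)\le\min_{\bar P}F_j+\varepsilon^3$.

Let $w_t$ and $S_t$ be the successive minimizers and subspaces for this cell. Put

$$e_t=\hat F_j(w_t)-\hat F_j(\tilde w),\qquad g_t=P_{S_t^\perp}\nabla\hat F_j(w_t).$$

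The point $P_{S_t}\tilde w$ lies in $Z\cap\mathbb B$. It differs from $\tilde w$ by a vector in $\bar S\cap S_0^\perp$ of norm at most $2r_j$. Hence $e_t\le Cr_j^2$. It follows that $\|w_t-z_j\|\le Cr_j$ and $\|g_t\|\le Cr_j$.

The $g_t$ are mutually orthogonal. A step along $-g_t$ changes no slack, so $\|g_t\|^2\le C(e_t-e_{t+1})$.

*An approximate convexity inequality.* For $\phi\in C^4[-1,3]$,

$$\phi'(1)-\phi(1)+\phi(0)=\tfrac14\big(\phi(-1)-\phi(0)\big)+\tfrac1{12}\big(\phi(3)-\phi(0)\big)+O(\|\phi^{(4)}\|_\infty),$$

because the identity is exact for cubics. Apply it to $\phi(\lambda)=F_j(\tilde w+\lambda(w_t-\tilde w))$. Corresponding slacks of $\tilde w$ and $w_t$ agree within a factor $3/2$, so the points $\lambda=-1,3$ lie in $\bar P$. Thus $\phi(-1),\phi(3)\ge\phi(0)-\varepsilon^3$.

Adding the convex distance term, and testing the optimality of $w_t$ against $P_{S_t}\tilde w$, gives

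$$e_t\le\langle\nabla\hat F_j(w_t),w_t-\tilde w\rangle+Cr_j^4+\varepsilon^3\le\langle g_t,z_j-\tilde w\rangle+\varepsilon r_j/8 .$$

*Convergence.* While $e_{t+m}>\varepsilon r_j/4$, summing over $m$ steps and using orthogonality gives $m\,e_{t+m}\le Cr_j\sqrt{e_t}$. So $e_t$ halves every $C\sqrt{r_j/\varepsilon}\le C\varepsilon^{-1/3}$ steps. It reaches $\varepsilon r_j/4$ within the allotted number, which proves (11) for $j+1$.

Finally, $z=z_{j^*+1}$ minimizes $F_{j^*}$ on $\bar P$ up to $\varepsilon^2$. The projected gradient step $w=\operatorname{proj}_P(z-\nabla F_{j^*}(z)/C)$ lies in $\bar S$. The descent inequality along the segment from $z$ to $w$ therefore gives $\|w-z\|\le C\varepsilon$. So $w$ has residual $O(\varepsilon)$ for $F_{j^*}$. Since $\|w-z_j\|\le Cr_j$, each regularizer contributes $O(\varepsilon)$ to the gradient at $w$. $\blacksquare$

### 6.2. Proof of Theorem 2

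In the second outcome of Lemma 7, the chain rule shows that $x_0+\sigma\varphi(w)$ has residual at most $C\sigma\varepsilon\log(1/\epsilon)\le\epsilon$. In the first outcome, $f$ decreases by at least $c\sigma^2\varepsilon^{4/3}$, and we repeat from the new point. As $f$ varies by at most $C$ on $\mathcal F$, the total number of queries is

$$O\big(\sigma^{-2}\varepsilon^{-5/3}\log^{\ell+2}(1/\epsilon)\big)=O\big(\sigma^{-1/3}\epsilon^{-5/3}\log^{\ell+6}(1/\epsilon)\big).\qquad\blacksquare$$

## Appendix A. Proof of Lemma 1

Let $z$ be critical. If a register coordinate exceeds $B$, then $\Phi$ is nondecreasing in it, so $G_\alpha\ge B^{-7}/2$. This is impossible. Hence all registers lie in $[0,B]^d$, and all $\gamma_w\ge e^{-d}$. Set $\beta_{v(B+1)}=0$.

Fix $v\in[B]^{j-1}$ with $|t_i-v_i|\le1/4$ for $i<j$. We claim that some $s\in[B+1]$ satisfies

$$|t_j-s|\le\tfrac14,\qquad\beta_{vs}\le B^{-2},\qquad\beta_{v(s-1)}\ge\tfrac15.\tag{12}$$

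**The clock.** Put $\bar\beta=\sum_{s=0}^B\chi_s(t_j)\beta_{vs}$. By (P3) and $Ba_{j+1}/a_j=1/\log B$, the quantity $G_\alpha$ for the clock $t_j$ is

$$G=\cos\theta_\alpha-2\bar\beta-2t_j\,\partial_{t_j}\bar\beta+O(1/\log B).\tag{13}$$

If $t_j<1/2$, then $G\le-1+o(1)$. If $t_j>B+3/2$, then $G\ge1/2-o(1)$. Both contradict criticality. So $|t_j-s|\le1/2$ for some $s\in[B+1]$, and $G=o(1)$. On this interval,

$$\bar\beta=\big(1-\chi(t_j-s)\big)\beta_{v(s-1)}+\chi(t_j-s)\,\beta_{vs}.$$

**The registers.** Let $w\in\{v(s-1),vs\}$ be a word with a key. Among terms with nonzero clock factor, the register $\nu_w$ occurs only through $\beta_w$ and $\gamma_w$. As a function of this register,

$$\Phi=-a_j(A_1\beta_w+A_2\gamma_w)+\text{const},\qquad A_1,A_2\ge0 .$$

Criticality, coordinate by coordinate, gives $(A_1\beta_w+A_2\gamma_wB^{-2})\|\nu_w-p_w\|\le CB^{-7}$. Therefore:

- (a) If $A_1\ge e^{-d}/B$, then $\beta_w\le B^{-2}$ or $\beta_w\ge1-B^{-2}$.
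- (b) If $A_2\ge B^{-3}$, then $\beta_w\ge1-B^{-2}$.

**Case 1: $|t_j-s|>1/4$.** Then $\partial_{t_j}\bar\beta=0$, and $\bar\beta$ equals 0, 1, or a single $\beta_w$ with $A_1\ge1$. By (a), $\bar\beta$ is within $B^{-2}$ of 0 or 1. This contradicts (13), since $\cos\theta_\alpha\in[1/2,1]$.

**Case 2: $|t_j-s|\le1/4$.** Suppose $\beta_{vs}>B^{-2}$. Term (G1) and (a) give $\beta_{vs}\ge1-B^{-2}$. The same term and (b) give $\beta_{v(s-1)}\ge1-B^{-2}$. Then $G\le-1+o(1)$, a contradiction. So $\beta_{vs}\le B^{-2}$, and (13) gives $o(1)=G\ge1/2-2\beta_{v(s-1)}-o(1)$. This proves (12).

Apply (12) at level 1. If $s=B+1$, then $\exp(-\|\nu_{1,B\bmod2}-p_K\|^2)\ge1/5$, which proves the lemma.

Otherwise apply (12) level by level. Stop at a word $w$ of length $j$ which is a leaf, or whose next letter would be $B+1$. Then $\beta_w\le B^{-2}$ and $\beta_{w^-}\ge1/5$. Indeed, $w^-=wB$ if $w$ is not a leaf. For a leaf $w=vs1\cdots1$ with $s\ge2$, we have $w^-=v(s-1)$.

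The term (G2) or (G3) containing $\gamma_w$ has $\Omega$-factor 1. Hence $A_2\ge1/(5B^2\log B)\ge B^{-3}$, and (b) contradicts $\beta_w\le B^{-2}$. $\blacksquare$

## Appendix B. Proof of Lemma 2

**The diagonal matrices.** Let $\lambda=k_jB^2$ or $\lambda=k_jB$. The $2\pi$-periodization of $e^{-\lambda^2\|\theta\|^2}$ differs from that function by $O(e^{-cB^2})$ on $[-\pi,\pi]^{d_0}$. Its Fourier coefficients are positive and proportional to $e^{-\|m\|^2/(4\lambda^2)}$. Those with $\|m\|_\infty>k_jB^3$ have total mass $O(e^{-cB^2})$.

Sample $N$ frequencies from the remaining coefficients, normalized. Hoeffding's inequality and a net of polynomial size show that some sample satisfies (3). Fix it. Each resulting diagonal matrix is a product of $Ck_jB^3$ gates, whose projections select the entries with $\pm m_\alpha\ge l$ for $l=1,2,\dots$.

**One term.** For unit vectors $x,y$, a unitary $D$ and a Haar unitary $U$, the mean of $\langle Ux,DUy\rangle$ is $\langle x,y\rangle\operatorname{tr}D$. Every diagonal matrix in $\mathcal U_\kappa$ is applied just after a fresh layer. Use (F1) at each of the 48 diagonal matrices, then (3), and take a union bound over a net and over the terms. With probability at least $1-\epsilon^3$, uniformly on the box,

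$$\langle e_1,Y_\kappa\,\mathcal U_\kappa(z)e_1\rangle=(\text{product of the }\beta\text{- and }\gamma\text{-factors of }\kappa)+O(N^{-1/3}).\tag{14}$$

**The clock factors.** Let $m_i=\lceil k_iB^3\rceil$ and $\mathcal T=\prod_{i\le j}\frac{2\pi}{4m_i+1}\{-2m_i,\dots,2m_i\}$. Let $f_o$, with $|o_i|\le2m_i$, be the orthonormal Fourier basis of $\ell^2(\mathcal T)$. Put $S(\theta)f_o=e^{-\mathrm io\cdot\theta}f_o$, where $\theta$ lists the first $j$ clock angles.

Let $\bar e$ be the normalized sum of the $f_o$ with $|o_i|\le m_i$, and $\bar e'$ the normalized sum of all $f_o$. Put $c_{\mathcal C}=\prod_i\sqrt{(2m_i+1)/(4m_i+1)}$. A direct computation on monomials gives

$$\langle S(\theta)\bar e',\,g\cdot S(\theta)\bar e\rangle=c_{\mathcal C}\,g(\theta)\tag{15}$$

for trigonometric polynomials $g$ of degrees at most $m_i$.

Let $g_\kappa$ be the clock factor of $\kappa$ divided by $B^2$. It is bounded by 1 and supported inside $(-\pi,\pi)^j$. Its derivatives in $t$ of each fixed order are bounded by constants. Since $m_i\ge B\cdot k_iB^2$, repeated integration by parts shows that $g_\kappa$ is uniformly within $\epsilon^{30}$ of such a polynomial. So (15) holds for $g_\kappa$ up to $O(\epsilon^{30})$.

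The set $\mathcal T_\kappa$ of grid points where $g_\kappa\ne0$ has at most $(CB)^H\le CB\epsilon^{-2}$ elements. By (P3), these sets are disjoint within $\mathcal C$.

**The program.** On $\ell^2(\mathcal T)\otimes\mathbb C^2\otimes\mathbb C^N$, apply in order:

1. $S(\theta)$.
2. $Y_\kappa\,\mathcal U_\kappa(z)$ on the last tensor factor over each $\mathcal T_\kappa$, factor by factor and simultaneously for all $\kappa\in\mathcal C$.
3. At each grid point, the rotation of $\mathbb C^2$ whose sine is $\sum_\kappa g_\kappa$.
4. $S(\theta)^*$.

Add an identity at both ends. Take $e=\bar e\otimes(1,0)\otimes e_1$ and $e'=\bar e'\otimes(0,1)\otimes e_1$. The length bound and parts 1 and 2 follow from the construction.

By (14) and (15), the function in part 3 is bounded by $\epsilon^{20}$. Its second derivatives in $\theta$ are bounded by $\epsilon^{-2}$. A one-sided difference quotient with step $\epsilon^{10}$ proves part 3. $\blacksquare$
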